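\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\first}{\mathrm{first}}
\newcommand{\last}{\mathrm{last}}

\title{Fair Committee Selection from Rankings:\\ Distortion $2$ with $\bigO(k\log n)$ Queries, and $4+\varepsilon$ with $\bigO(k)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the ordinal fair $k$-center problem, $n$ agents lie in an unknown metric space and rank one another by distance. An algorithm sees the rankings, may query a few distances, and must choose $k$ agents who meet the quotas of $m$ demographic groups. Its distortion is the worst-case factor by which the largest distance from an agent to the committee exceeds the optimum. Gadekar, Gionis, Thejaswi and Tu obtained distortion $5$ with $\bigO(k\log^2k)$ queries, and distortion $3$ with $\bigO(k^2)$ queries.

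We give deterministic algorithms that make each of the two parameters optimal in turn. First, distortion $4+\varepsilon$ is achievable in polynomial time with $\bigO(k)$ queries, for every fixed $\varepsilon>0$. If the number of groups is constant, so is distortion $3+\varepsilon$. Second, distortion $2$ is achievable with $2k\lceil\log_2n\rceil+4k$ queries, under arbitrary constraints on the committee. This algorithm does not run in polynomial time, which is unavoidable below factor $3$ unless $\mathrm{P}=\mathrm{NP}$. We also show that distortion below $2$ requires $\Omega(n-k)$ queries, and that distortion below $3$ requires $\Omega(k\log(n/k))$ queries when groups may overlap.
\end{abstract}

\section{Introduction}

A community that elects a committee from among its members often has two aims: everyone should have a representative close to them, and every demographic group should receive a minimum number of seats. Closeness is commonly modeled by a metric on the agents. Agents can usually say whom they prefer (ordinal information), while numerical distances (cardinal information) are much harder to obtain. The resulting loss is measured by \emph{distortion}~\cite{PR06,ABEPS18}, the worst-case ratio between the cost of the chosen outcome and that of the best one.

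For committees of size $k\ge3$, rankings alone give no bounded distortion, so some distances must be queried. Burkhardt et al.~\cite{BCFRSS24} considered the egalitarian ($k$-center) objective without quotas. They obtained distortion $2$ with $\bigO(k^2)$ queries and distortion $4$ with $2k$ queries, and they proved that any bounded distortion needs $\Omega(k)$ queries.

Gadekar, Gionis, Thejaswi and Tu~\cite{GGTT25} added quotas to this model. Their main theorem gives distortion $5$ with $\bigO(k\log^2k)$ queries, and a second algorithm gives distortion $3$ with $2k^2$ queries. These are the best published bounds that we know of, and they leave two questions. Do quotas force a superlinear number of queries? And can a few queries give distortion below $3$? Factor $3$ is the limit for polynomial-time algorithms even when all distances are known, unless $\mathrm{P}=\mathrm{NP}$~\cite{CGHKKKN05,T26}. That hardness, however, does not limit what the rankings and the queries reveal.

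\paragraph{Our contributions.} We answer both questions. All of our algorithms are deterministic.

\begin{itemize}
\item We obtain distortion $4+\varepsilon$ in polynomial time with $\bigO(k\log(2/\varepsilon))$ queries (Theorem~\ref{thm:linear}). This improves both parameters of the main theorem of~\cite{GGTT25}, and for fixed $\varepsilon$ the number of queries is asymptotically optimal. Distortion $5$ takes $7k$ queries. A variant has distortion $3+\varepsilon$ and uses a factor $\bigO(\log(\min\{m,k\}+1))$ more queries.

\item Our main result is distortion $2$ with $2k\lceil\log_2 n\rceil+4k$ queries (Theorem~\ref{thm:two}). It holds for any family of feasible committees, and it uses exhaustive search over that family. When $n\le k^{\bigO(\log k)}$, it stays within the query budget that gives distortion $5$ in~\cite{GGTT25}. To our knowledge, no distortion below $3$ was known under quotas with a number of queries sublinear in $n$.

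\item Factor $2$ cannot be improved with $o(n-k)$ queries (Theorem~\ref{thm:lbtwo}). If groups may overlap, any fixed distortion below $3$ requires $\Omega(k\log(n/k))$ queries (Theorem~\ref{thm:lbthree}). In that setting our main result is therefore optimal in both parameters when $n\ge k^{1+\delta}$, for fixed $\delta>0$.
\end{itemize}

\subsection{Our techniques}

The algorithms of~\cite{GGTT25} follow the matching framework of~\cite{CLLW16,JNN20}. They compute centers $T$ that ignore the quotas, and then match each center to a nearby group. Most of their queries are spent on learning which groups are near which centers.

For the linear bound, we build the matching graph without queries. The \emph{cell} of $t\in T$ consists of the agents whose favorite member of $T$ is $t$, so it can be read from the rankings. If the centers are more than twice the optimal cost $\OPT$ apart, every cell contains a member of an optimal committee. It is then enough to match each center to a group that occurs in its cell, and doing so at most doubles the cost of $T$.

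Matching does not go below factor $3$, because it routes every agent through a center: the agent pays up to $2\,\OPT$ to reach $T$ and up to $\OPT$ to continue to the committee. To reach factor $2$, we use $T$ only as a set of \emph{landmarks} against which agents compare a candidate committee $S$. An agent who likes some member of $S$ at least as much as her landmark is within $\cost(T)$ of $S$. An agent who prefers her landmark is within $\cost(S)$ of that landmark. This leads to a proxy for $\cost(S)$ that involves one distance per landmark, and the rankings tell us which one. Every minimizer of the proxy has cost at most $\max\{\cost(T),2\,\OPT\}$.

Two tasks remain. The first is to find landmarks with $\cost(T)\le2\,\OPT$, for which~\cite{BCFRSS24,GGTT25} use quadratically many queries. Our landmarks are never matched, so there may be more than $k$ of them, and we find $2k$ suitable ones with $4k$ queries. The second task is to minimize the proxy. We do so exactly, by a search in which each query halves the relevant part of one landmark's ranking.

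\subsection{Further related work}

Fair $k$-center with known distances was introduced by Kleindessner, Awasthi and Morgenstern~\cite{KAM19}, whose algorithm already exchanges a center for another point of its cluster. Overlapping groups appear in diversity-aware clustering~\cite{TOG21}. Our radius test is the threshold method of Hochbaum and Shmoys~\cite{HS86}, implemented with the observation of~\cite{BCFRSS24} that one query gives the radius of a cell. Our landmark procedure is a version of Gonzalez's farthest-first traversal~\cite{G85} that keeps stale upper bounds, as Minoux's lazy greedy algorithm does~\cite{M78}.

Pulyassary and Swamy~\cite{PS25} use bicriteria solutions and binary search along rankings to obtain constant distortion for $\ell$-centrum objectives without quotas. Searching several sorted lists at once goes back at least to Frederickson and Johnson~\cite{FJ82}, and~\cite{GGTT25} use a weighted-median search of this kind for bottleneck matching.

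Section~\ref{sec:model} sets up the model. Sections~\ref{sec:linear} and~\ref{sec:two} contain the two upper bounds and can be read independently. Section~\ref{sec:lower} contains the lower bounds. Two routine verifications appear in the appendix.

\section{Problem Formulation}\label{sec:model}

Let $U$ be a set of $n\ge k$ agents with a metric $d$, where distinct agents may be at distance zero. For nonempty $A\subseteq U$, put $d(v,A)=\min_{a\in A}d(v,a)$ and $\cost(A)=\max_{v\in U}d(v,A)$. Each agent $v$ has a strict ranking $\succ_v$ of $U$ that is \emph{consistent} with $d$, meaning that $a\succ_vb$ implies $d(v,a)\le d(v,b)$. Ties are broken arbitrarily. We assume that $v$ ranks herself first, since moving her to the top preserves consistency. Logarithms are to base $2$.

\begin{definition}[Ordinal fair $k$-center~\cite{GGTT25}]\label{def:problem}
The input consists of the rankings, the integer $k$, a partition $G_1,\dots,G_m$ of $U$, and integer quotas $0\le\alpha_i\le|G_i|$ with $\sum_i\alpha_i\le k$. The family of \emph{feasible} committees is
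\[
\Fam=\{S\subseteq U:\ |S|=k\text{ and }|S\cap G_i|\ge\alpha_i\text{ for all }i\}.
\]
We fix a committee $S^*\in\Fam$ of minimum cost and write $\OPT=\cost(S^*)$.
\end{definition}

\begin{definition}[Distortion]
A \emph{query} names two agents and returns their distance. An algorithm has \emph{distortion} at most $D$ if, for every input and every consistent metric, it returns some $S\in\Fam$ with $\cost(S)\le D\cdot\OPT$.
\end{definition}

We also consider two extensions. With \emph{overlapping groups}, the $G_i$ are arbitrary subsets of $U$. With \emph{arbitrary constraints}, $\Fam$ is any known family of $k$-subsets of $U$. In both cases we assume $\Fam\ne\emptyset$.

\paragraph{Reduction.} For disjoint groups we use the following form of the one-per-group reduction in~\cite{GGTT25}. Create $k$ \emph{seats}. For each $i$, there are $\alpha_i$ seats that accept exactly the agents of $G_i$. The other $k-\sum_i\alpha_i$ seats are \emph{free} and accept everyone. The next lemma is proved in Appendix~\ref{app:seats}.

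\begin{lemma}\label{lem:seats}
A set $A\subseteq U$ is contained in a feasible committee if and only if its members can be assigned to distinct seats that accept them. In that case such a committee can be found in polynomial time without queries.
\end{lemma}

\paragraph{Preliminaries.} Write $\first_v(A)$ and $\last_v(A)$ for the first and last members of $A$ in $\succ_v$. For $t\in T\subseteq U$, the \emph{cell} of $t$ and its \emph{radius} are
\[
V_T(t)=\{v\in U:\first_v(T)=t\},\qquad \rho_T(t)=d\bigl(t,\last_t(V_T(t))\bigr).
\]
The cells partition $U$ and are determined by the rankings, and each radius costs one query. We have $t\in V_T(t)$, and $d(v,T)=d(v,t)$ for all $v\in V_T(t)$. Hence $\cost(T)=\max_{t\in T}\rho_T(t)$. When agents are added to $T$, existing cells can only shrink, so their radii do not increase.

A set is \emph{$\lambda$-separated} if any two of its members are at distance strictly greater than $\lambda$. The following lemma holds under arbitrary constraints.

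\begin{lemma}\label{lem:sep}
Let $r\ge\OPT$ and let $T$ be $2r$-separated. For each $t\in T$, the agent $o_t=\first_t(S^*)$ satisfies $d(t,o_t)\le r$ and $o_t\in V_T(t)$. In particular, the agents $o_t$ are distinct and $|T|\le k$.
\end{lemma}
\begin{proof}
We have $d(t,o_t)=d(t,S^*)\le r$. Every other $t'\in T$ satisfies $d(t',o_t)\ge d(t',t)-d(t,o_t)>r$. By consistency, $o_t$ ranks $t$ above $t'$.
\end{proof}

\section{$(4+\varepsilon)$-Distortion with $\bigO(k)$ queries}\label{sec:linear}

In this section the groups are disjoint, as in Definition~\ref{def:problem}. Let $\mu=\min\{m,k\}$.

\begin{theorem}\label{thm:linear}
For every $\varepsilon\in(0,1]$, ordinal fair $k$-center has deterministic polynomial-time algorithms with
\begin{itemize}
\item[(a)] distortion $4+\varepsilon$ and at most $3k+2k\lceil\log(4/\varepsilon)\rceil$ queries;
\item[(b)] distortion $3+\varepsilon$ and at most $3k+k\bigl(2+\lceil\log(\mu+1)\rceil\bigr)\lceil\log(5/\varepsilon)\rceil$ queries.
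\end{itemize}
\end{theorem}

We first define the matching graph. We then use it to estimate $\OPT$ within a constant factor, and to test a guess for $\OPT$.

\paragraph{The cell graph.} Let $t\in T$, and let $\sigma$ be a seat that accepts some agent of $V_T(t)$. Denote by $y(t,\sigma)$ the first such agent in $\succ_t$. For $\lambda\in[0,\infty]$, the bipartite graph $H(T,\lambda)$ joins $t\in T$ to the seat $\sigma$ if $y(t,\sigma)$ exists and $d(t,y(t,\sigma))\le\lambda$. A matching is \emph{left-perfect} if it covers $T$.

\begin{lemma}\label{lem:graph}
Let $T\subseteq U$ be nonempty.
\begin{itemize}
\item[(i)] Building $H(T,\infty)$ takes no queries. Building $H(T,\lambda)$ takes at most $|T|\lceil\log(\mu+1)\rceil$ queries.
\item[(ii)] A left-perfect matching in $H(T,\lambda)$ yields, without further queries, a feasible committee of cost at most $\cost(T)+\min\{\lambda,\cost(T)\}$.
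\item[(iii)] If $r\ge\OPT$ and $T$ is $2r$-separated, then $H(T,r)$ and $H(T,\infty)$ have left-perfect matchings.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The rankings determine all agents $y(t,\sigma)$. Each of them equals $\first_t(V_T(t)\cap G_i)$ for some $i$, and there are $k$ seats, so for fixed $t$ there are at most $\mu$ distinct ones. Those within $\lambda$ of $t$ form a prefix in the order $\succ_t$, which binary search finds.

(ii) Take $y(t,\sigma)$ for each matched pair $(t,\sigma)$. These agents are distinct because the cells are disjoint. By Lemma~\ref{lem:seats} they extend to some $S\in\Fam$. Each $t\in T$ has $d(t,S)\le\min\{\lambda,\rho_T(t)\}$, and each agent is within $\cost(T)$ of some $t\in T$.

(iii) Assign $S^*$ to the seats by Lemma~\ref{lem:seats}, and let $\sigma_t$ be the seat of $o_t$. By Lemma~\ref{lem:sep}, these seats are distinct, $y(t,\sigma_t)$ exists, and $d(t,y(t,\sigma_t))\le d(t,o_t)\le r$.
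\end{proof}

\paragraph{A first estimate.} We use one result from earlier work.

\begin{theorem}[{\cite[Theorem 3.3 and Lemma 3.6]{BCFRSS24}}]\label{thm:burk}
A deterministic polynomial-time algorithm with at most $2k$ queries finds agents $t_1,\dots,t_k$ whose prefixes $T_\ell=\{t_1,\dots,t_\ell\}$ satisfy $d(t_{\ell+1},T_\ell)\ge\frac12\cost(T_\ell)$ for $1\le\ell<k$.
\end{theorem}

\begin{lemma}\label{lem:estimate}
In polynomial time and with at most $3k$ queries, one can find a number $c\le4\,\OPT$ and a feasible committee of cost at most $2c$.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:burk}. Let $\ell$ be the largest index for which $H(T_\ell,\infty)$ has a left-perfect matching, and compute $c=\cost(T_\ell)$ with at most $k$ more queries. Lemma~\ref{lem:graph}(ii) supplies the committee.

To see that $\ell$ exists and to bound $c$, let $j$ be the largest index such that $t_1,\dots,t_j$ are pairwise more than $2\,\OPT$ apart. Lemma~\ref{lem:graph}(iii) gives $\ell\ge j$, so $c\le\cost(T_j)$. If $j<k$, then $\cost(T_j)\le2d(t_{j+1},T_j)\le4\,\OPT$. If $j=k$, then $\cost(T_j)\le2\,\OPT$, since Lemma~\ref{lem:sep} rules out a $2\,\OPT$-separated set of size $k+1$.
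\end{proof}

\paragraph{Testing a radius.} The two parts of Theorem~\ref{thm:linear} differ only in the graph used by the following test.

\begin{lemma}\label{lem:test}
For $\beta\in\{3,4\}$ and $r\ge0$, a polynomial-time procedure $\textsc{Test}_\beta(r)$ either returns a feasible committee of cost at most $\beta r$ or rejects. It rejects only if $r<\OPT$. It makes at most $2k$ queries if $\beta=4$, and at most $2k+k\lceil\log(\mu+1)\rceil$ queries if $\beta=3$.
\end{lemma}
\begin{proof}
Start with a set $T$ consisting of one unmarked agent. While some $t\in T$ is unmarked, query $\rho_T(t)$. If $\rho_T(t)\le2r$, mark $t$. Otherwise add $\last_t(V_T(t))$ to $T$, unmarked. Reject as soon as $|T|=k+1$.

Each added agent is more than $2r$ from the current $T$, so $T$ stays $2r$-separated. By Lemma~\ref{lem:sep}, a rejection here implies $r<\OPT$. Each query causes a marking or an addition, and there are at most $k$ of each. If the loop ends without rejecting, then $\cost(T)\le2r$, because radii never increase.

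Now build $H(T,\infty)$ if $\beta=4$, or $H(T,r)$ if $\beta=3$. If there is no left-perfect matching, reject; then $r<\OPT$ by Lemma~\ref{lem:graph}(iii). Otherwise Lemma~\ref{lem:graph}(ii) gives a committee of cost at most $\beta r$. Lemma~\ref{lem:graph}(i) bounds the additional queries.
\end{proof}

\begin{algorithm}[ht]
\caption{Distortion $\beta+\varepsilon$, for $\beta\in\{3,4\}$}\label{alg:linear}
Obtain $c$ and a committee $S$ from Lemma~\ref{lem:estimate}, and set $a\gets c/4$, $b\gets2c/\beta$\;
\For{$J=\lceil\log((8-\beta)/\varepsilon)\rceil$ rounds}{
 $r\gets(a+b)/2$\;
 \eIf{$\textsc{Test}_\beta(r)$ rejects}{$a\gets r$\;}{$b\gets r$, and $S\gets$ the committee returned by the test\;}
}
\Return $S$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
By Lemmas~\ref{lem:estimate} and~\ref{lem:test}, Algorithm~\ref{alg:linear} maintains $a\le\OPT$ and $\cost(S)\le\beta b$. Initially $\beta(b-a)=(2-\beta/4)c\le(8-\beta)\OPT$, and every round halves $b-a$. Hence at the end
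\[
\cost(S)\le\beta a+\beta(b-a)\le\bigl(\beta+2^{-J}(8-\beta)\bigr)\OPT\le(\beta+\varepsilon)\OPT.
\]
This argument does not need the outcome of the test to be monotone in $r$. The algorithm makes at most $3k$ queries outside its $J$ tests, which gives the stated counts.
\end{proof}

\section{$2$-Distortion with $\bigO(k\log n)$ queries}\label{sec:two}

We now drop the requirement of polynomial running time and prove our main result.

\begin{theorem}\label{thm:two}
There is a deterministic algorithm for ordinal fair $k$-center with distortion $2$ that makes at most $2k\lceil\log n\rceil+4k$ queries. The same holds under arbitrary constraints. Given a list of $\Fam$, the algorithm runs in time $|\Fam|\cdot\mathrm{poly}(n)$.
\end{theorem}

\subsection{Overview}

The algorithm has three phases. The \emph{initial phase} finds a set $T$ of at most $2k$ landmarks with $\cost(T)\le2\,\OPT$. The \emph{main phase} uses $T$ and the rankings to define a proxy cost $\Phi$, and makes no queries. The \emph{final phase} minimizes $\Phi$ over $\Fam$ with at most $\lceil\log n\rceil$ queries per landmark.

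\subsection{Initial Phase}

A new landmark can change every cell, and querying all radii again in each round would cost $\Theta(k^2)$ queries. Algorithm~\ref{alg:landmarks} instead keeps a \emph{label} $u(t)\ge\rho_T(t)$ for each landmark and refreshes only the two largest labels. Refreshing two labels while creating only one landmark ensures progress even in rounds where the new landmark is a poor choice.

\begin{algorithm}[ht]
\caption{\textsc{Landmarks}}\label{alg:landmarks}
$T\gets\{t_1\}$ for an arbitrary agent $t_1$, and $u(t_1)\gets\infty$\;
\For{$2k-1$ rounds}{
 Let $P$ consist of $\min\{2,|T|\}$ landmarks with the largest labels\;
 For each $t\in P$, query $\rho_T(t)$ and set $u(t)\gets\rho_T(t)$\;
 Choose $t\in P$ with the largest radius, and let $z=\last_t(V_T(t))$\;
 \lIf{$z\notin T$}{add $z$ to $T$ and set $u(z)\gets\infty$}
}
\Return $T$\;
\end{algorithm}

\begin{lemma}\label{lem:landmarks}
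Algorithm~\ref{alg:landmarks} makes at most $4k$ queries and returns a set $T$ with $|T|\le2k$ and $\cost(T)\le2\,\OPT$.
\end{lemma}
\begin{proof}
The bounds on the queries and on $|T|$ are immediate. Since radii never increase, $u(t)\ge\rho_T(t)$ holds throughout.

Put $R=2\,\OPT$, and suppose that the final set has cost greater than $R$. Then $\cost(T)>R$ at all times. Call a landmark \emph{heavy} if its label exceeds $R$. At all times some landmark has radius greater than $R$, and that landmark is heavy. Call a round \emph{long} if one of the radii queried in it exceeds $R$, and \emph{short} otherwise.

In a long round, $z$ is more than $R$ from every earlier landmark. Thus $t_1$ and the agents added in long rounds form an $R$-separated set. By Lemma~\ref{lem:sep} there are at most $k-1$ long rounds, and hence at least $k$ short ones. A long round raises the number of heavy landmarks by at most one, because refreshing never increases a label.

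At the start of a short round, take a landmark $t'$ of radius greater than $R$. It is heavy, and it is not in $P$ because the round is short. So $P$ has two members, and both have labels at least $u(t')>R$. After the refresh neither is heavy. At most one landmark is added, so the number of heavy landmarks drops by at least one.

There is one heavy landmark at the start, so at most $1+(k-1)-k=0$ remain at the end. This is a contradiction.
\end{proof}

\subsection{Main Phase}

Fix the landmarks $T$. For $t\in T$ and $j\in[n]$, let $L_t[j]$ be the distance from $t$ to the $j$-th agent in $\succ_t$. The list $L_t$ is nondecreasing, and reading one entry costs one query.

For $S\in\Fam$, let
\[
\Lambda_t(S)=\{v\in V_T(t):\ t\succ_vs\text{ for every }s\in S\}
\]
be the set of agents in the cell of $t$ who prefer $t$ to the whole committee. It is empty if $t\in S$.

\begin{definition}[Proxy cost]
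Let $x_t(S)$ be the largest position in $\succ_t$ held by an agent of $\Lambda_t(S)\cup\{\first_t(S)\}$. The \emph{proxy cost} of $S$ is
\[
\Phi(S)=\max_{t\in T}L_t[x_t(S)].
\]
\end{definition}

In other words, $\Phi(S)$ is the largest of the distances $d(t,S)$ and $d(t,v)$, over $t\in T$ and $v\in\Lambda_t(S)$. The vector $x(S)=(x_t(S))_{t\in T}$ depends only on the rankings, so it is known for all committees at once.

\begin{lemma}\label{lem:proxy}
Every $S\in\Fam$ satisfies $\Phi(S)\le\cost(S)\le\max\{\cost(T),\,2\Phi(S)\}$.
\end{lemma}
\begin{proof}
Every landmark is an agent, so $d(t,S)\le\cost(S)$. For $v\in\Lambda_t(S)$, consistency gives $d(v,t)\le d(v,S)\le\cost(S)$. This proves the first inequality.

For the second, let $v\in V_T(t)$. If $v\notin\Lambda_t(S)$, then some $s\in S$ equals $t$ or precedes $t$ in $\succ_v$, so $d(v,S)\le d(v,t)\le\cost(T)$. If $v\in\Lambda_t(S)$, then $d(v,S)\le d(v,t)+d(t,S)\le2\Phi(S)$.
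\end{proof}

\subsection{Final Phase}

Algorithm~\ref{alg:search} keeps an interval $[a_t,b_t]$ of positions in each list. We call $t$ \emph{open} if $a_t<b_t$ and \emph{closed} otherwise. Inequalities between vectors are coordinatewise. The condition in line~\ref{line:test} involves only positions, so checking it needs no queries.

\begin{algorithm}[ht]
\caption{\textsc{MinimizeProxy}}\label{alg:search}
$a_t\gets1$ and $b_t\gets n$ for all $t\in T$\;
\While{some landmark is open}{
 $h_t\gets\lfloor(a_t+b_t)/2\rfloor$ for all $t\in T$\;
 $w_t\gets L_t[h_t+1]$ for all open $t$, querying only entries not read before\;
 \eIf{some $S\in\Fam$ has $x(S)\le h$\label{line:test}}{
  choose an open $t$ with the largest $w_t$, and set $b_t\gets h_t$\;
 }{
  choose an open $t$ with the smallest $w_t$, and set $a_t\gets h_t+1$\;
 }
}
\Return any $S\in\Fam$ with $x(S)\le b$\;
\end{algorithm}

\begin{lemma}\label{lem:search}
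Algorithm~\ref{alg:search} returns a minimizer of $\Phi$ over $\Fam$ and makes at most $|T|\lceil\log n\rceil$ queries.
\end{lemma}
\begin{proof}
Let $\Phi^*=\min_{S\in\Fam}\Phi(S)$. We show that two invariants hold:
\begin{itemize}
\item[(I1)] $L_t[a_t]\le\Phi^*$ for all $t\in T$;
\item[(I2)] some minimizer $\hat S$ of $\Phi$ has $x(\hat S)\le b$.
\end{itemize}
Both hold initially, as $L_t[1]=0$ and $b_t=n$. Consider an iteration. Let $\hat S$ be as in (I2), and let $t$ be the landmark chosen in this iteration.

\emph{Case 1: some $S\in\Fam$ has $x(S)\le h$.} Only (I2) needs checking. If $x_t(\hat S)\le h_t$, then $\hat S$ still satisfies it. Otherwise $\Phi^*\ge L_t[h_t+1]=w_t$. Then every open $s$ has $L_s[h_s]\le w_s\le w_t\le\Phi^*$, and every closed $s$ has $L_s[h_s]=L_s[a_s]\le\Phi^*$ by (I1). So $S$ is itself a minimizer. Since $h\le b$ also after the update, $S$ satisfies (I2).

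\emph{Case 2: no $S\in\Fam$ has $x(S)\le h$.} Only (I1) needs checking. Some $s$ has $h_s<x_s(\hat S)\le b_s$, and this $s$ is open. Therefore $L_t[h_t+1]=w_t\le w_s\le L_s[x_s(\hat S)]\le\Phi^*$.

When the loop ends, $a=b$. By (I2) a committee with $x(S)\le b$ exists, and by (I1) every such committee has $\Phi(S)\le\Phi^*$.

Each iteration replaces one interval of $N\ge2$ positions by an interval of at most $\lceil N/2\rceil$ positions. A landmark therefore has at most $\lceil\log n\rceil$ different intervals while it is open. Each of them accounts for one iteration and at most one query.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Run Algorithm~\ref{alg:landmarks} and then Algorithm~\ref{alg:search}, and let $S$ be the output. Lemmas~\ref{lem:search} and~\ref{lem:proxy} give $\Phi(S)\le\Phi(S^*)\le\OPT$. Lemmas~\ref{lem:proxy} and~\ref{lem:landmarks} then give
\[
\cost(S)\le\max\{\cost(T),\,2\Phi(S)\}\le2\,\OPT.
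\]
The number of queries is at most $4k+2k\lceil\log n\rceil$. Each of the at most $2k\lceil\log n\rceil$ iterations scans $\Fam$ once, which gives the running time. We used nothing about $\Fam$ except that it is a nonempty family of $k$-subsets.
\end{proof}

\section{Lower bounds below distortion $2$ and $3$}\label{sec:lower}

Both bounds apply to randomized algorithms with unlimited running time that make at most $Q$ queries in every run. In each proof we give a family of metrics consistent with one common set of rankings, and we bound the fraction of these metrics on which a deterministic algorithm succeeds. Averaging over the random choices then gives a metric on which the randomized algorithm succeeds with at most that probability.

\subsection{Distortion below $2$}

\begin{theorem}\label{thm:lbtwo}
Let $k\ge1$, $q\ge2$ and $n=2q+k-1$. For every algorithm there is an instance without quotas on which it returns a committee of cost less than $2\,\OPT$ with probability at most $(Q+1)/q$.
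\end{theorem}
\begin{proof}
Take $q$ pairs of \emph{partners} $u_i,v_i$ and $k-1$ \emph{outliers}. For $p\in\{0,1,\dots,q\}$ define $d_p$ as follows. Each outlier is at distance $2$ from every other agent, $d_p(u_i,v_i)=2$ for $i\ne p$, and all remaining pairs are at distance $1$. All these distances lie in $\{1,2\}$, so $d_p$ is a metric. After herself, a non-outlier ranks the members of the other pairs, then her partner, then the outliers. An outlier ranks the others in any fixed order. These rankings are consistent with every $d_p$.

For $p\ge1$, a committee has cost less than $2$ exactly when it consists of all outliers and one of $u_p,v_p$. In particular $\OPT=1$. Run a deterministic algorithm on $d_0$. It queries at most $Q$ partner pairs. For every other pair $p$ it returns the same committee on $d_p$ as on $d_0$, and that committee succeeds for at most one $p$. So it succeeds on at most $Q+1$ of $d_1,\dots,d_q$.
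\end{proof}

The expected distortion is thus at least $2-(Q+1)/q$, so any fixed distortion below $2$ requires $\Omega(n-k)$ queries.

\subsection{Distortion below $3$ with overlapping groups}

\begin{theorem}\label{thm:lbthree}
Let $k$ be a positive multiple of $4$, let $q\ge2$, and let $n=3qk/2$. For every algorithm there is an instance with $\bigO(n)$ overlapping groups, each with quota $1$, on which it returns a committee of cost less than $3\,\OPT$ with probability at most $3^Qq^{-k/4}$.
\end{theorem}

Expected distortion $3-\delta$ requires success probability at least $\delta/2$, and hence $Q\ge\frac k4\log_3\frac{2n}{3k}-\log_3\frac2\delta$.

The proof uses a gadget with $3q$ agents $f_i,g_i,c_i$, for $i\in[q]$, and a hidden parameter $p\in[q]$. Let $\chi_i=1$ if $i>p$ and $\chi_i=0$ otherwise. The distances between distinct agents are
\begin{align*}
d(f_i,f_j)&=1, & d(f_i,g_j)&=1+\chi_i,\\
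d(g_i,g_j)&=2, & d(f_i,c_j)&=1+\chi_i+\chi_j,\\
d(c_i,c_j)&=1+\chi_i\chi_j, & d(g_i,c_j)&=\begin{cases}1&\text{if }i<j,\\ 2+\chi_j&\text{if }i\ge j.\end{cases}
\end{align*}
Its properties are verified in Appendix~\ref{app:gadget}.

\begin{lemma}\label{lem:gadget}
These distances form a metric, and there are consistent rankings that do not depend on $p$. Every agent of the gadget is within distance $1$ of $\{f_p,g_p\}$. For $\ell>p$, the agent $c_\ell$ is at distance $3$ from $\{f_\ell,g_\ell\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lbthree}]
A \emph{block} with parameter $p$ consists of a gadget with parameter $p$ and a second, primed gadget with parameter $q+1-p$. Take $k/4$ blocks with parameters $\mathbf p\in[q]^{k/4}$, and put agents of different gadgets at distance $3$. This is a metric, since each gadget is a metric of diameter at most $3$. Each agent ranks her own gadget as in Lemma~\ref{lem:gadget}, followed by everyone else in a fixed order. The rankings do not depend on $\mathbf p$.

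In each block put
\[
(e^1_\ell,e^2_\ell,e^3_\ell,e^4_\ell)=(f_\ell,\ g_\ell,\ f'_{q+1-\ell},\ g'_{q+1-\ell}),\qquad E^s=\{e^s_\ell:\ell\in[q]\}.
\]
The groups of the block are $E^1,\dots,E^4$, together with the sets $(E^1\setminus\{e^1_\ell\})\cup\{e^s_\ell\}$ for $s\in\{2,3,4\}$ and $\ell\in[q]$. Over all blocks there are $k$ disjoint groups $E^s$, so a feasible committee consists of exactly one agent from each. The remaining groups say that choosing $e^1_\ell$ forces $e^s_\ell$. Feasible committees therefore correspond to the choices of one index $\ell$ per block.

If $\ell=p$ in every block, the cost is $1$ by Lemma~\ref{lem:gadget}. If $\ell>p$ in some block, then $c_\ell$ is at distance $3$ from the committee. If $\ell<p$ in some block, then $q+1-\ell>q+1-p$, and $c'_{q+1-\ell}$ is at distance $3$. So $\OPT=1$, and the algorithm succeeds only if it identifies $\mathbf p$.

Each query has at most three possible answers, so a deterministic algorithm has at most $3^Q$ possible outputs. It therefore succeeds for at most $3^Q$ of the $q^{k/4}$ vectors $\mathbf p$.
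\end{proof}

\section{Conclusions}

Quotas on disjoint groups do not change the asymptotic number of queries needed for constant distortion: $\Theta(k)$ queries give distortion $4+\varepsilon$ in polynomial time. With unrestricted computation, $\bigO(k\log n)$ queries give distortion $2$ under any constraints, and going lower requires $\Omega(n-k)$ queries.

Two gaps remain. Theorem~\ref{thm:lbthree} uses overlapping groups, and we do not know whether the dependence on $n$ in Theorem~\ref{thm:two} is needed for disjoint groups. We also do not know whether $\bigO(k)$ queries give distortion below $4$ when the number of groups grows with $k$.

\appendix

\section{Omitted proof from Section~\ref{sec:model}}\label{app:seats}

\begin{proof}[Proof of Lemma~\ref{lem:seats}]
Suppose that $A\subseteq S\in\Fam$. For each $i$, place $\alpha_i$ members of $S\cap G_i$ in the seats of $G_i$, and place the rest of $S$ in the free seats. This assigns $A$ as required.

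Conversely, suppose that $A$ is assigned to distinct accepting seats. At least $\max\{0,|A\cap G_i|-\alpha_i\}$ members of $A\cap G_i$ occupy free seats, and there are $k-\sum_i\alpha_i$ free seats. Hence
\[
\sum_i\max\{\alpha_i,|A\cap G_i|\}\le k.
\]
For each $i$, add agents of $G_i$ until the quota $\alpha_i$ is met, which is possible because $\alpha_i\le|G_i|$. The size of the resulting set is the sum above. Then add arbitrary agents until the size is $k$.
\end{proof}

\section{Omitted proof from Section~\ref{sec:lower}}\label{app:gadget}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
\emph{Metric.} Call two agents \emph{neighbors} if they are at distance $1$. All distances between distinct agents lie in $\{1,2,3\}$, so it suffices to show that two agents at distance $3$ have no common neighbor. Every such pair consists of some $c_j$ with $j>p$ and either $f_i$ or $g_i$ with $i>p$. For such indices:
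\begin{itemize}
\item the neighbors of $c_j$ are $c_1,\dots,c_p$ and $g_1,\dots,g_{j-1}$;
\item the neighbors of $f_i$ are the other $f$-agents;
\item the neighbors of $g_i$ are $f_1,\dots,f_p$ and $c_{i+1},\dots,c_q$.
\end{itemize}
The first set is disjoint from the other two.

\emph{Rankings.} After herself, each agent ranks the others as follows, with each segment in increasing order of index:
\begin{align*}
f_i:&\quad\text{the other $f$-agents};\quad g_1,\dots,g_q;\quad c_1,\dots,c_q.\\
g_i:&\quad c_{i+1},\dots,c_q;\quad f_1,\dots,f_q;\quad\text{the other $g$-agents};\quad c_1,\dots,c_i.\\
c_i:&\quad g_1,\dots,g_{i-1};\quad\text{the other $c$-agents};\quad f_1,\dots,f_q;\quad g_i,\dots,g_q.
\end{align*}
With $j$ denoting the index of the ranked agent, the distances in these segments are
\begin{align*}
f_i:&\quad 1;\quad 1+\chi_i;\quad 1+\chi_i+\chi_j.\\
g_i:&\quad 1;\quad 1+\chi_j;\quad 2;\quad 2+\chi_j.\\
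c_i:&\quad 1;\quad 1+\chi_i\chi_j;\quad 1+\chi_i+\chi_j;\quad 2+\chi_i.
\end{align*}
Since $\chi_j\in\{0,1\}$ is nondecreasing in $j$, each row is nondecreasing for every $p$.

\emph{Costs.} The agent $f_p$ is within distance $1$ of all $f$-agents, all $g$-agents and $c_1,\dots,c_p$. The agent $g_p$ is at distance $1$ from $c_{p+1},\dots,c_q$. For $\ell>p$ we have $\chi_\ell=1$, so $d(f_\ell,c_\ell)=d(g_\ell,c_\ell)=3$.
\end{proof}

\end{document}
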